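# Planning in the Prior: Near-Optimal Reward–KL Trade-offs for Adaptive Submodular Policies

Claude

*Autonomous unpublished manuscript*

**Keywords:** adaptive submodularity, KL regularization, credit assignment, entropic independence

## Summary

A KL budget limits how far a policy may move from its prior. We ask how much of the reward available within that budget can be collected from immediate gains, without propagating credit through the environment. For adaptive submodular rewards and exchangeable priors, the answer is governed by one variance parameter $\kappa$ of the prior. Reweighting each action by its own gain can lose an unbounded factor, even when $\kappa=1$. Reweighting a list of all remaining actions, and playing one of them at random, loses a factor of at most $1+\kappa$ in reward and three nats per step in KL.

## Contribution(s)

1. We give a policy that attains a $1/(1+\kappa)$ fraction of the optimal adaptive reward–KL frontier with at most three extra nats per step, and an $\Omega(1/\kappa^2)$ fraction with none (Theorems 2 and 3).
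   **Context:** Earlier guarantees for KL-regularized adaptive submodular policies need vanishing regularization or a prior that is already approximately greedy.
2. We prove that per-step Gibbs policies attain a constant fraction of the frontier for strongly Rayleigh priors, and no constant fraction for log-concave priors (Theorems 4 and 5).
   **Context:** These are the policies targeted by `KL-SubPO`. See Section 3.1.
3. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy beats the fraction $1/\kappa$, and exchangeability cannot be dropped (Theorem 6).
   **Context:** The reduction uses classical secret sharing. See Section 6.

## Abstract

We study adaptive submodular maximization within a KL ball around a reference policy whose actions are dependent. We reduce this multi-step problem to single-step KL-regularized problems with additive rewards. The reduction applies to every exchangeable reference, competes with all adaptive policies, and tolerates optimization error without assuming realizability. Up to three nats per step, its ratio is $1/(1+\kappa)$, where $\kappa$ bounds the variance of additive statistics under tilts of the reference. Beating $1/\kappa$ is NP-hard. We also show that the cheaper per-step Gibbs policy is near-optimal under negative dependence, but can be arbitrarily bad under log-concavity. The main tools are an exchange lemma for relative entropy and an information bound that lets us condition on the actions of the optimal policy at a small cost.

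## 1 Introduction

An agent that asks questions, runs tests, or recommends items usually gains less from an action the more it has already done. Golovin & Krause (2011a) formalized this as *adaptive submodularity* and proved that acting greedily is near-optimal. The paper *Adaptive Submodular Policy Optimization* (Anonymous), which we call ASPO, carries the idea to the fine-tuning of pre-trained policies. Its algorithm `KL-SubPO` credits each action with its immediate gain and penalizes the KL divergence from a reference policy.

ASPO shows that the resulting policy becomes greedy as the penalty vanishes, and that it is approximately greedy whenever the reference is. Neither statement says whether the divergence is well spent. Yet this is the purpose of the penalty: the reference holds information that the reward does not, so we want the largest reward at a given distance from it.

The question is harder than its unregularized version because the reference has memory. An action changes which later actions are likely, and hence their KL price. Diminishing returns control how an action affects later gains, but say nothing about later prices.

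We show that the two effects can be handled separately. Our policy looks ahead through the prior and treats the environment myopically. Our contributions are:

1. We introduce `KL-Plan` (Section 3) and compare it with the best adaptive policy at every KL budget (Section 4).
2. We show that the look-ahead can be omitted for negatively dependent priors (Section 4.2), but not in general (Section 5.1).
3. We show that the ratio of `KL-Plan` at large budgets is nearly the best possible in polynomial time (Section 5.2).

## 2 Background

All sets are finite and logarithms are natural. For $v\in\mathbb R^{\mathcal A}$ and $T\subseteq\mathcal A$, let $v(T)=\sum_{a\in T}v(a)$. For a distribution $\nu$ over subsets of $\mathcal A$, its *marginals* are $m_\nu(a)=\mathbb P_{T\sim\nu}(a\in T)$, and its *tilt* by $w\in\mathbb R^{\mathcal A}$ is $\nu^w(T)\propto\nu(T)e^{w(T)}$. We often use the Gibbs variational inequality

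$$\mathbb E_\rho[f]\le \mathrm{KL}(\rho\|\nu)+\log\mathbb E_\nu[e^f], \tag{1}$$

which is tight for $\rho\propto\nu e^f$. The context is fixed and omitted.

### 2.1 Adaptive Submodularity

We use the model of Golovin & Krause (2011a). A hidden realization $\Phi=(\Phi_a)_{a\in\mathcal A}$ has an arbitrary distribution, and action $a$ reveals $\Phi_a$. A history $h$ is a set of action–observation pairs. Its reward is $r(h)$, with $r(\emptyset)=0$. The gain of an action is

$$\Delta(a\mid h)=\mathbb E[r(h\cup\{(a,\Phi_a)\})\mid h]-r(h).$$

We assume that $0\le\Delta(a\mid h')\le\Delta(a\mid h)$ for all histories $h\subseteq h'$ of positive probability.

A policy $\pi$ takes $n$ actions $a_1,\dots,a_n$. It may be randomized and may remember their order. After $t$ steps, its history is $h_t$ and its set of actions is $S_t$. Its value is $V(\pi)=\mathbb E[r(h_n)]=\sum_{t<n}\mathbb E[\Delta(a_{t+1}\mid h_t)]$.

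### 2.2 KL-Regularized Policy Optimization

The divergence of $\pi$ from a reference $\pi_0$, and the *reward–KL frontier*, are

$$K(\pi)=\mathbb E\sum_{t<n}\mathrm{KL}\big(\pi(\cdot\mid h_t)\,\|\,\pi_0(\cdot\mid h_t)\big),\qquad V^*(B)=\max_{K(\pi)\le B}V(\pi).$$

By the chain rule, $K(\pi)$ is the average over $\Phi$ of the divergence between the two laws of the action sequence. So $K$ is convex under mixtures of policies. Full-horizon policy optimization traces the frontier by maximizing $V(\pi)-\beta K(\pi)$.

The reward ignores the order of actions, and we study references that do too. An *exchangeable reference* draws an $n$-element set $T$ from an arbitrary distribution $\mu$ and plays it in uniformly random order. Let $\mu_S$ be the law of $T\setminus S$ given $S\subseteq T$. Then

$$\pi_0(a\mid h_t)=m_{\mu_{S_t}}(a)/(n-t).$$

**Definition 1** (Dispersion). *The dispersion of $\mu$ is the smallest $\kappa\ge1$ such that, for all $v,w\in\mathbb R^{\mathcal A}$,*

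$$\mathrm{Var}_{T\sim\mu^w}[v(T)]\le\kappa\sum_a m_{\mu^w}(a)\,v(a)^2 .$$

This condition is known as $1/\kappa$-fractional log-concavity (Alimohammadi et al., 2021; Anari et al., 2021). Every $\mu$ has $\kappa\le n$, by Cauchy–Schwarz. We have $\kappa=1$ exactly when the generating polynomial $g_\mu(z)=\mathbb E_\mu\prod_{a\in T}z_a$ is log-concave on the positive orthant. This includes uniform distributions over matroid bases (Anari et al., 2018). It also includes *strongly Rayleigh* distributions, those with real stable $g_\mu$, such as fixed-size determinantal point processes (Borcea et al., 2009). A reference that picks independent bundles of $j$ actions has $\kappa\le j$.

Independent sampling with replacement is also covered. Attach a tag from $\{1,\dots,n\}$ to each action and draw one action per tag. This reference is strongly Rayleigh. Adding uniformly random unused tags to a policy preserves $K$, and deleting tags cannot increase it.

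## 3 Algorithm

### 3.1 Myopic Policy Optimization

The idealized output of `KL-SubPO` is the per-step Gibbs policy

$$\pi_\beta(a\mid h)\propto\pi_0(a\mid h)\exp[\Delta(a\mid h)/\beta]. \tag{2}$$

More generally, we call $\pi$ *myopic* if $\pi(a\mid h)=\pi_0(a\mid h)\,\varphi_h(\Delta(a\mid h))$ for some functions $\varphi_h\ge0$. This class contains (2) under any temperature schedule, and per-step best-of-$N$ with random tie-breaking. A myopic policy cannot distinguish two actions of equal gain, even if one of them makes all later gains expensive.

### 3.2 Planning in the Prior

A *plan* at history $h_t$ is a set of $n-t$ further actions. We score a distribution $\rho$ over plans as if the current gains would never change:

$$J_t(\rho)=\mathbb E_{T\sim\rho}\Big[\sum_{b\in T}\Delta(b\mid h_t)\Big]-\beta\,\mathrm{KL}(\rho\|\mu_{S_t}). \tag{3}$$

**Algorithm 1** `KL-Plan`

1: **Input:** reference $\mu$, temperature $\beta>0$
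2: **for** $t=0,\dots,n-1$ **do**
3: &emsp;Choose $\rho_t\ll\mu_{S_t}$, as a function of the history, to approximately maximize (3)
4: &emsp;Draw a plan $T\sim\rho_t$
5: &emsp;Play a uniformly random $a_{t+1}\in T$, observe its outcome, and discard $T$

Put $w_t=\Delta(\cdot\mid h_t)/\beta$. The maximizer of (3) is $\mu_{S_t}^{w_t}$, and we write $\hat\pi_\beta$ for the policy that uses it. We define $\hat\pi_0$ as the limit of $\hat\pi_\beta$ as $\beta\to0$. For arbitrary $\rho_t$, the *planning error* is

$$\varepsilon=\mathbb E\sum_{t<n}\lambda_t\big(\max_\rho J_t(\rho)-J_t(\rho_t)\big)=\beta\,\mathbb E\sum_{t<n}\lambda_t\,\mathrm{KL}(\rho_t\|\mu_{S_t}^{w_t}),\qquad \lambda_t=\min\Big\{1,\frac{\kappa}{n-t}\Big\}.$$

The expectation is over the algorithm's own histories.

Problem (3) is a single-step KL-regularized problem whose response is a list. A parametric planner can be trained on it with one score-function term per step, and no future observation enters the gradient.

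For fixed $\kappa$, problem (3) can also be solved in polynomial time. Let $j=\lceil\kappa\rceil$. If $n-t\le j$, enumerate all plans. Otherwise start from a draw of $\mu_{S_t}$, and repeatedly resample $j$ random members of the plan from their conditional law under $\mu_{S_t}^{w_t}$. Each round examines at most $|\mathcal A|^j$ sets. It contracts the divergence from $\mu_{S_t}^{w_t}$ by a factor $1-1/\binom{n-t}{j}$ (Anari et al., 2021, Theorem 5), and the initial divergence is at most $n\|w_t\|_\infty$.

## 4 Analysis

Throughout this section, the reference is exchangeable with dispersion $\kappa$. Complete proofs are in Appendix A.

**Theorem 2** (Reduction to Single-Step Problems). *Let $\hat\pi$ be `KL-Plan` with temperature $\beta$ and planning error $\varepsilon$. For every adaptive policy $\pi$,*

$$(1+\kappa)V(\hat\pi)-\beta K(\hat\pi)\ \ge\ V(\pi)-\beta K(\pi)-3\beta n-\varepsilon .$$

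*Proof Sketch.* We maintain a competing plan that starts as the action set of $\pi$. An exchange lemma makes room in it for each of our actions. Each marginal keeps at least a $1-\lambda_t$ fraction of its value on average, and the total divergence is controlled.

Control on average is not enough, because the surviving mass might drift toward actions whose gains we have exhausted. We therefore condition on the action set of $\pi$. Its marginals then start at one and cannot exceed one. Conditioning costs the entropy of that set, which can be $n\log|\mathcal A|$. But the planner also beats the mixture of the conditioned plans, and mixing recovers all but $3n$ of this entropy. □

The bound does not depend on the number of actions, the smallest reference probability, or the correlations in $\Phi$.

### 4.1 The Reward–KL Frontier

**Theorem 3** (Frontier). *Let $B>0$.*

1. *For some $\beta\ge0$, we have $K(\hat\pi_\beta)\le B+3n$ and $V(\hat\pi_\beta)\ge V^*(B)/(1+\kappa)$.*
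2. *For some $\beta\ge0$, a mixture $\pi$ of $\hat\pi_\beta$ and the reference satisfies $K(\pi)\le B$ and*

$$V(\pi)\ge\max\Big\{\frac{B}{B+3n}\cdot\frac1{1+\kappa},\ \frac1{51\kappa^2}\Big\}\,V^*(B).$$

When $\mu$ is uniform over the bases of a matroid and $B\to\infty$, this gives the ratio $1/2$ of Golovin & Krause (2011b).

Part 1 also extends to nearly exchangeable references. Suppose that a reference depends on observations or on order, but its log-probabilities are within $\eta$ of those of $\pi_0$. Every divergence then changes by at most $\eta n$. So part 1 holds for that reference with $B+(3+2\eta)n$ in place of $B+3n$.

### 4.2 Negatively Dependent References

**Theorem 4** (Strongly Rayleigh References). *If $\mu$ is strongly Rayleigh, then for every $\beta>0$ and every policy $\pi$,*

$$2V(\pi_\beta)\ge V(\pi)-\beta K(\pi),\qquad 2V(\hat\pi_\beta)-\beta K(\hat\pi_\beta)\ge V(\pi)-\beta K(\pi).$$

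*Consequently, within every budget $B>0$, a mixture of the reference and a myopic policy (2) attains $V^*(B)/3$, and `KL-Plan` attains $V^*(B)/2$.*

*Proof Sketch.* The amount by which an action lowers the value of the remaining plan is the logarithm of a ratio of generating polynomials. For stable polynomials this ratio is concave and monotone, which bounds the expected loss by the expected gain. □

## 5 Hard Instances

### 5.1 Myopic Policies Fail under Log-Concavity

Log-concave distributions are supported on matroids (Brändén & Huh, 2020), and greedy is optimal for additive rewards on matroids. One might therefore expect Theorem 4 to hold whenever $\kappa=1$. Its myopic part does not.

**Theorem 5** (Failure of Myopic Policies). *For every integer $M\ge16$ and all sufficiently large even $n$, there is a reference with $\kappa=1$ and a deterministic additive reward with the following property. For $B=2n\log M$, we have $V^*(B)\ge n/2$, while every myopic policy with $K(\pi)\le MB$ has $V(\pi)\le 9n/M$.*

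*Proof Sketch.* A log-concave reference can encode a soft knapsack. Two classes of actions have the same reward, but one uses $M$ times more capacity. A myopic policy draws from both at comparable rates until the capacity is spent. □

### 5.2 The Dependence on Dispersion Is Necessary

**Theorem 6** (Hardness). *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider randomized polynomial-time policies that may evaluate $\pi_0$ and $\Delta$, sample $\Phi$ given any history, and incur any finite divergence.*

1. *For every integer $\kappa\ge2$ and every $\delta>0$, no such policy attains $(1/\kappa+\delta)V^*(B)$ for all exchangeable references of dispersion at most $\kappa$.*
2. *If the reference may play its set in a prescribed order, no such policy attains a constant fraction of $V^*(B)$, even when the law of the set has dispersion at most $2$.*

*Both claims hold for any budget $B\ge3n$.*

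*Proof Sketch.* The identity of the only valuable bundle of actions is shared among the clauses of a formula. A policy can learn it before committing to a bundle only by playing a satisfying assignment. □

## 6 Related Work

ASPO introduced KL-regularized adaptive submodular maximization and the policy (2), whose Gibbs form goes back to Todorov (2006). Savani et al. (2026) use the same per-step credit assignment for flow models. Tang & Yuan (2021) regularize adaptive submodular rewards with fixed additive costs, whereas our costs depend on the policy and on its earlier actions. Prajapat et al. (2024) study submodular rewards in general Markov decision processes, where constant ratios are intractable.

For hard constraints, Fisher et al. (1978) and Golovin & Krause (2011b) proved the ratio $1/(p+1)$ under $p$ matroids. At zero temperature, `KL-Plan` is the residual random greedy rule of Buchbinder et al. (2014), and Lemma 9 plays the role of the basis exchange theorem of Brualdi (1969). At positive temperature, the closest work that we know is Djolonga et al. (2018), who approximate log-partition functions for subclasses of submodular energies and matroids. That setting has no observations and no irrevocable actions.

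Lemma 8 is due to Anari et al. (2021), following Cryan et al. (2021) for $\kappa=1$. It was developed to bound mixing times. Lemma 10 is a Shearer-type inequality (Chung et al., 1986) in which the observed subset may depend on the data. Lemma 12 is related to submodular dominance, which Qiu & Singla (2022) prove under negative dependence. Theorem 6 combines the secret sharing scheme of Benaloh & Leichter (1988) with the idea of a computationally hidden reward. Golovin & Krause (2011a) used that idea for objectives that are not adaptive submodular.

## 7 Conclusions

For adaptive submodular rewards and exchangeable references of bounded dispersion, a constant fraction of the reward–KL frontier is attainable without propagating credit through the environment. Credit must in general still be propagated through the prior, and negative dependence removes that need.

Our results have three limitations. First, references that depend strongly on observations are not covered, and we make no claim about the dispersion of any language model. Second, we do not know whether the term $3n$ is necessary, or whether $1/\kappa^2$ can be improved to $1/\kappa$ at small budgets. Finally, Theorem 2 bounds the performance of a trained planner by its error, but does not show that gradient ascent makes this error small.

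## References

Y. Alimohammadi, N. Anari, K. Shiragur, and T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: Counting planar matchings and more. In *STOC*, 2021.

N. Anari, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials I: Entropy and a deterministic approximation algorithm for counting bases of matroids. arXiv:1807.00929, 2018.

N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models. arXiv:2106.04105, 2021.

Anonymous. Adaptive submodular policy optimization. Manuscript.

H. Bauschke, O. Güler, A. Lewis, and H. Sendov. Hyperbolic polynomials and convex analysis. *Canadian Journal of Mathematics*, 53, 2001.

J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. In *CRYPTO*, 1988.

J. Borcea, P. Brändén, and T. Liggett. Negative dependence and the geometry of polynomials. *Journal of the AMS*, 22, 2009.

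P. Brändén and J. Huh. Lorentzian polynomials. *Annals of Mathematics*, 192, 2020.

R. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1, 1969.

N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. In *SODA*, 2014.

F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A*, 43, 1986.

M. Cryan, H. Guo, and G. Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. *Annals of Probability*, 49, 2021.

J. Djolonga, S. Jegelka, and A. Krause. Provable variational inference for constrained log-submodular models. In *NeurIPS*, 2018.

M. Fisher, G. Nemhauser, and L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8, 1978.

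D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 42, 2011a.

D. Golovin and A. Krause. Adaptive submodular optimization under matroid constraints. arXiv:1101.4450, 2011b.

M. Prajapat, M. Mutný, M. Zeilinger, and A. Krause. Submodular reinforcement learning. In *ICLR*, 2024.

F. Qiu and S. Singla. Submodular dominance and applications. In *APPROX*, 2022.

Y. Savani, B. Kveton, Y. Liu, Y. Wang, J. Shi, S. Mukherjee, N. Vlassis, and K. K. Singh. Stepwise credit assignment for GRPO on flow-matching models. arXiv:2603.28718, 2026.

S. Tang and J. Yuan. Adaptive regularized submodular maximization. arXiv:2103.00384, 2021.

E. Todorov. Linearly-solvable Markov decision problems. In *NeurIPS*, 2006.

## A Proofs

Whenever several policies appear together, they are run on the same realization with independent internal randomness. We write

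$$\Psi_S(w)=\log\mathbb E_{\mu_S}[e^{w(T)}]=\max_\nu\big\{\langle m_\nu,w\rangle-\mathrm{KL}(\nu\|\mu_S)\big\}. \tag{4}$$

### A.1 Two Known Lemmas

**Lemma 7** (after Golovin & Krause, 2011a). *Let $O$ be the action set of $\pi$, and let $h',h''$ be the final histories of $\pi',\pi''$. Then*

$$V(\pi)\le V(\pi')+\mathbb E\sum_{b\in O}\Delta(b\mid h'),\qquad V(\pi)\le V(\pi')+V(\pi'')+\mathbb E\sum_{b\in O}\Delta(b\mid h'\cup h'').$$

*Proof.* Let $a_t,h_t$ refer to $\pi$. Given $h'$, $h_t$, and $a_{t+1}$, the law of $\Phi$ is its prior conditioned on $h'\cup h_t$. Hence

$$\mathbb E[r(h'\cup h_n)]-V(\pi')=\sum_{t<n}\mathbb E[\Delta(a_{t+1}\mid h'\cup h_t)].$$

The right side is non-negative, at most $\mathbb E\sum_{b\in O}\Delta(b\mid h')$, and at most $V(\pi)$. Exchanging the two policies gives $\mathbb E[r(h'\cup h_n)]\ge V(\pi)$, which proves the first claim. For the second, use $h'\cup h''$ in place of $h'$. Its expected reward is at most $V(\pi')+V(\pi'')$ by the bound just shown. □

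**Lemma 8** (Anari et al., 2021). *Let $\nu=\mu_S^w$ and $k=n-|S|\ge1$. For all $v$ and all $\rho\ll\nu$,*

$$\log\mathbb E_\nu[e^{v(T)}]\le\frac1\kappa\sum_a m_\nu(a)\big(e^{\kappa v(a)}-1\big), \tag{5}$$

$$\mathrm{KL}\Big(\frac{m_\rho}k\,\Big\|\,\frac{m_\nu}k\Big)\le\min\Big\{1,\frac\kappa k\Big\}\,\mathrm{KL}(\rho\|\nu). \tag{6}$$

*Proof.* The variance bound of Definition 1 passes to $\mu_S$ by sending the tilt on $S$ to $+\infty$. Let $F(z)=\log\mathbb E_\nu\prod_{a\in T}z_a^{1/\kappa}$. At $z=e^{\kappa v}$, its Hessian has entries $(C_{ab}-\kappa\, m(a)\mathbb 1\{a=b\})/(\kappa^2z_az_b)$, where $C$ and $m$ are the covariance matrix and marginals of $\nu^v$. So $F$ is concave, and (5) is its tangent bound at the all-ones vector.

Now apply (1) and (5) with $e^{\kappa v}=m_\rho/m_\nu$, taking a limit if some marginals vanish. This gives (6) with factor $\kappa/k$. The factor $1$ is data processing. □

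### A.2 Exchange and Information

**Lemma 9** (Entropic Exchange). *Let $k=n-|S|\ge1$, $\lambda=\min\{1,\kappa/k\}$, and $\rho,\nu\ll\mu_S$. Put $q=m_\rho/k$ and $q_0=m_{\mu_S}/k$. There are distributions $\nu_a\ll\mu_{S+a}$, one for each $a$ in the support of $q$, such that*

$$\mathbb E_{a\sim q}[m_{\nu_a}]=(1-\lambda)m_\nu+(\lambda-1/k)m_\rho, \tag{7}$$

$$\mathrm{KL}(q\|q_0)+\mathbb E_{a\sim q}[\mathrm{KL}(\nu_a\|\mu_{S+a})]\le\lambda\,\mathrm{KL}(\rho\|\mu_S)+(1-\lambda)\,\mathrm{KL}(\nu\|\mu_S). \tag{8}$$

*Proof.* Fix $w\in\mathbb R^{\mathcal A}$ and let $q_w=m_{\mu_S^w}/k$. By Bayes' rule,

$$q_w(a)=q_0(a)\exp\big[w(a)+\Psi_{S+a}(w)-\Psi_S(w)\big]. \tag{9}$$

By (6),

$$\mathrm{KL}(q\|q_w)\le\lambda\,\mathrm{KL}(\rho\|\mu_S^w)=\lambda\big[\mathrm{KL}(\rho\|\mu_S)-\langle m_\rho,w\rangle+\Psi_S(w)\big].$$

Substituting (9) on the left and rearranging gives

$$(1-\lambda)\Psi_S(w)+(\lambda-1/k)\langle m_\rho,w\rangle-\mathbb E_q[\Psi_{S+a}(w)]\le\lambda\,\mathrm{KL}(\rho\|\mu_S)-\mathrm{KL}(q\|q_0). \tag{10}$$

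Let $x$ be the right side of (7), and let $C$ be the right side of (8) minus $\mathrm{KL}(q\|q_0)$. By (4), $\Psi_S(w)\ge\langle m_\nu,w\rangle-\mathrm{KL}(\nu\|\mu_S)$. So (10) implies $\langle x,w\rangle-\mathbb E_q[\Psi_{S+a}(w)]\le C$. Expanding each $\Psi_{S+a}$ by (4), we obtain

$$\sup_w\ \min_{(\nu_a)}\Big\{\mathbb E_q[\mathrm{KL}(\nu_a\|\mu_{S+a})]+\big\langle x-\mathbb E_q[m_{\nu_a}],\,w\big\rangle\Big\}\le C.$$

The families $(\nu_a)$ form a compact convex set. The expression is continuous and convex in them, and affine in $w$. By the minimax theorem, a single family satisfies the bound for all $w$. This forces (7), and $w=0$ gives (8). □

**Lemma 10** (Information in a Partial Copy). *Let $G,T$ be random subsets of a set $X$ such that $\mathbb P(b\in T\mid G)\ge u\ge0$ whenever $b\in G$. For every $\eta>0$,*

$$I(G;T)\ge uH(G)-u\log(e/\eta)\,\mathbb E|G|-\eta\,\mathbb E|T|.$$

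*Proof.* Order $X$, and let $G_b,T_b$ be the membership indicators. By the chain rule, $I(G;T)\ge\sum_bI(G_b;T_b\mid G_{<b})$.

Fix $b$ and a value of $G_{<b}$. Let $p$ and $s$ be the conditional probabilities of $G_b=1$ and $T_b=1$. The conditional information is at least $p$ times the divergence of the law of $T_b$ given $G_b=1$ from the law of $T_b$. By (1) with $f=yT_b$, it is at least $p(yu-se^y)$ for every $y\ge0$.

If $0<p\le\eta$, take $e^y=\eta/p$ to get the lower bound $up\log(\eta/p)-\eta s$. Otherwise this quantity is non-positive, so it is again a lower bound. The entropy of a Bernoulli$(p)$ variable is at most $p\log(e/p)=p\log(\eta/p)+p\log(e/\eta)$. Average over $G_{<b}$ and sum over $b$. □

### A.3 Proof of Theorem 2

We prove a more general bound, which we also need for small budgets.

**Proposition 11.** *Let $h_n,S_n$ be generated by `KL-Plan` $\hat\pi$ with error $\varepsilon$. Let $O$ be the action set of a policy $\pi$ with $K(\pi)<\infty$. Let $X\subseteq\mathcal A$ be a function of $\Phi$, let $G=O\cap X$, and let $\gamma\in(0,1]$. With $N=\min\{n,\ \mathbb E|G|+\kappa\,\mathbb E|S_n\cap X|\}$,*

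$$\mathbb E\sum_{b\in G}\Delta(b\mid h_n)\le\kappa V(\hat\pi)+\varepsilon+\beta\Big[K(\pi)-K(\hat\pi)+\big(2+\log\tfrac1\gamma\big)\mathbb E|G|+\gamma N\Big].$$

*Proof.* Condition on $\Phi$ until the last paragraph, and regard $h_t$ as an ordered history. Then $X$ is fixed and $G$ is independent of $h_n$. Let $\nu^*$ be the law of $O$.

For each value $g$ of $G$, start from $\nu_0^g=\nu^*(\cdot\mid G=g)$. Given $\nu_t^g$, apply Lemma 9 at $S_t$ to $\rho_t$ and $\nu_t^g$. Let $\nu_{t+1}^g$ be the resulting distribution indexed by the action $a_{t+1}$. Thus $\nu_t^g$ is a function of $g$ and $h_t$. Draw $T_t\sim\nu_t^G$, and define

$$m_t=m_{\nu_t^G},\qquad D_t=\mathbb E\,\mathrm{KL}(\nu_t^G\|\mu_{S_t}),\qquad I_t=I(G;T_t\mid h_t).$$

We have $D_0=\mathrm{KL}(\nu^*\|\mu)+H(G)$, $D_n=0$, and $m_n=0$. By (7),

$$\mathbb E[m_{t+1}\mid G,h_t]=(1-\lambda_t)m_t+\Big(\lambda_t-\frac1{n-t}\Big)m_{\rho_t}\ \ge\ (1-\lambda_t)m_t. \tag{11}$$

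*Step 1: the planner beats the mixture.* Let $\bar\nu_t=\sum_g\mathbb P(G=g)\nu_t^g$. Since $G$ is independent of $h_t$, we have $\mathbb E\,\mathrm{KL}(\bar\nu_t\|\mu_{S_t})=D_t-I_t$. Put $\delta_t=\mathbb E\,\mathrm{KL}(\rho_t\|\mu_{S_t}^{w_t})$. Using $\bar\nu_t$ in (4),

$$\mathbb E\langle m_{\rho_t},w_t\rangle-\mathbb E\,\mathrm{KL}(\rho_t\|\mu_{S_t})+\delta_t=\mathbb E\,\Psi_{S_t}(w_t)\ge\mathbb E\langle m_t,w_t\rangle-D_t+I_t.$$

Let $c_t=\mathbb E\,\mathrm{KL}(\hat\pi(\cdot\mid h_t)\|\pi_0(\cdot\mid h_t))$. By (8),

$$\lambda_t\,\mathbb E\,\mathrm{KL}(\rho_t\|\mu_{S_t})-c_t\ge D_{t+1}-(1-\lambda_t)D_t.$$

Multiply the first inequality by $\lambda_t$, add the second, and sum over $t$. The terms $D_t$ telescope, which leaves

$$\sum_t\big(\lambda_t\mathbb E\langle m_{\rho_t},w_t\rangle+\lambda_t\delta_t-c_t\big)\ge\sum_t\lambda_t\mathbb E\langle m_t,w_t\rangle+\sum_t\lambda_tI_t-H(G)-\mathrm{KL}(\nu^*\|\mu). \tag{12}$$

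*Step 2: the competing plans pay for the final gains.* For $b\in G$, let $Y_t=(1-m_t(b))\,w_t(b)$. Then $Y_0=0$ and $Y_n=w_n(b)$. Adaptive submodularity gives $0\le w_{t+1}\le w_t$. Since $m_{t+1}(b)\le1$, inequality (11) yields

$$\mathbb E[Y_{t+1}\mid G,h_t]\le\big(1-(1-\lambda_t)m_t(b)\big)w_t(b)=Y_t+\lambda_tm_t(b)w_t(b).$$

Summing over $t$ and $b\in G$,

$$\sum_t\lambda_t\mathbb E\langle m_t,w_t\rangle\ge\mathbb E[w_n(G)]. \tag{13}$$

*Step 3: the entropy is recovered.* Let $u_t=\prod_{s<t}(1-\lambda_s)$. Then $u_0=1$, $u_n=0$, and $\lambda_tu_t=u_t-u_{t+1}$. By (11), $\mathbb P(b\in T_t\mid G)\ge u_t$ for $b\in G$. The equality in (11) also gives

$$\mathbb E|T_t\cap X|\le\mathbb E|G|+\sum_{s<t}\frac{\kappa\,\mathbb E[m_{\rho_s}(X)]}{n-s}\le\mathbb E|G|+\kappa\,\mathbb E|S_n\cap X|.$$

So $\mathbb E|T_t\cap X|\le N_\Phi$, where $N_\Phi$ is $N$ computed conditionally on $\Phi$.

By independence, $I_t=I(G;T_t,h_t)\ge I(G;T_t\cap X)$. For each $t$ with $u_t>0$, apply Lemma 10 with $\eta=\gamma u_t$:

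$$\lambda_tI_t\ge(u_t-u_{t+1})\Big[H(G)-\log\frac{e}{\gamma u_t}\,\mathbb E|G|-\gamma N_\Phi\Big].$$

The weights $u_t-u_{t+1}$ sum to one, and $\sum_t(u_t-u_{t+1})\log(1/u_t)\le\int_0^1\log(1/u)\,du=1$. Hence

$$\sum_t\lambda_tI_t\ge H(G)-\big(2+\log\tfrac1\gamma\big)\mathbb E|G|-\gamma N_\Phi. \tag{14}$$

Insert (13) and (14) into (12), multiply by $\beta$, and average over $\Phi$. We have $\beta\lambda_t\langle m_{\rho_t},w_t\rangle\le\kappa\,\mathbb E[\Delta(a_{t+1}\mid h_t)\mid h_t]$, so the left side is at most $\kappa V(\hat\pi)+\varepsilon-\beta K(\hat\pi)$. Finally, $\mathbb E\,\mathrm{KL}(\nu^*\|\mu)\le K(\pi)$ by data processing, and $\mathbb E[N_\Phi]\le N$. □

*Proof of Theorem 2.* We may assume that $K(\pi)<\infty$. Apply Proposition 11 with $X=\mathcal A$ and $\gamma=1$, so that $|G|=N=n$. Then use the first inequality of Lemma 7. □

### A.4 Proof of Theorem 3

**Lemma 12.** *If $h_n$ is generated by the reference, then $\mathbb E\sum_bm_\mu(b)\Delta(b\mid h_n)\le6\kappa V(\pi_0)$.*

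*Proof.* Fix $b$ with $p=m_\mu(b)>0$, and let $z_t=m_{\mu_{S_t}}(b)/p$. Then $z_0=1$, $z_n=0$, and $\mathbb E[z_{t+1}\mid h_t]=(1-\frac1{n-t})z_t\le z_t$.

Let $w$ equal $\log(1+1/p)$ at $b$ and zero elsewhere, so that $\Psi_{S_t}(w)=\log(1+z_t)$. Inequality (10) with $\rho=\mu_{S_t}$ gives

$$\mathbb E[\log(1+z_{t+1})\mid h_t]\ge(1-\lambda_t)\log(1+z_t).$$

The function $\psi(z)=\frac{z-1}2-\log\frac{1+z}2$ is non-negative, with $\psi(1)=0$ and $\psi(0)>1/6$. The two bounds above give $\mathbb E[\psi(z_{t+1})\mid h_t]\le\psi(z_t)+\lambda_tz_t$. Since gains do not increase,

$$\mathbb E[\psi(z_{t+1})\Delta(b\mid h_{t+1})]\le\mathbb E[\psi(z_t)\Delta(b\mid h_t)]+\lambda_t\mathbb E[z_t\Delta(b\mid h_t)].$$

Sum over $t$, multiply by $p$, and sum over $b$. The claim follows from $\lambda_t\,p\,z_t\le\kappa\,\pi_0(b\mid h_t)$. □

*Proof of Theorem 3.* Both $V(\hat\pi_\beta)$ and $K(\hat\pi_\beta)$ are continuous on $[0,\infty)$, and $K(\hat\pi_\beta)\to0$ as $\beta\to\infty$. So for every $B'>0$, either $K(\hat\pi_\beta)=B'$ for some $\beta>0$, or $K(\hat\pi_0)\le B'$. In both cases some $\beta\ge0$ satisfies

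$$K(\hat\pi_\beta)\le B'\quad\text{and}\quad\beta\big(B'-K(\hat\pi_\beta)\big)=0. \tag{15}$$

The inequalities that we use below extend to $\beta=0$ by continuity.

Let $\pi$ attain $V^*(B)$. Theorem 2 and (15) with $B'=B+3n$ prove part 1. Running that policy with probability $B/(B+3n)$, and the reference otherwise, gives the first ratio in part 2.

For the second ratio, let $\nu^*$ be the law of the action set $O$ of $\pi$ given $\Phi$. Set

$$X=\{b:m_{\nu^*}(b)>e^2\kappa\, m_\mu(b)\},\qquad G=O\cap X.$$

By (6), the terms $m_{\nu^*}(b)\log\frac{m_{\nu^*}(b)}{m_\mu(b)}-m_{\nu^*}(b)+m_\mu(b)$ sum to at most $\kappa\,\mathrm{KL}(\nu^*\|\mu)$. They are all non-negative, and for $b\in X$ the term is at least $(1+\log\kappa)m_{\nu^*}(b)$. Therefore

$$(1+\log\kappa)\,\mathbb E|G|\le\kappa B,\qquad \mathbb E[m_\mu(X)]\le\mathbb E|G|/(e^2\kappa).$$

Let $S_n,h_n$ be generated by $\hat\pi_\beta$. Conditionally on $\Phi$, apply (1) and (5) with $v=\mathbb 1_X/\kappa$. Averaging gives $\mathbb E|S_n\cap X|\le\kappa K(\hat\pi_\beta)+(e-1)\mathbb E[m_\mu(X)]$. So $N\le2\,\mathbb E|G|+\kappa^2K(\hat\pi_\beta)$ in Proposition 11. With $\gamma=1/(2\kappa^2)$,

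$$\big(2+\log\tfrac1\gamma\big)\mathbb E|G|+\gamma N\le4(1+\log\kappa)\,\mathbb E|G|+\tfrac12K(\hat\pi_\beta)\le4\kappa B+\tfrac12K(\hat\pi_\beta).$$

The proposition then gives

$$\mathbb E\sum_{b\in O\cap X}\Delta(b\mid h_n)\le\kappa V(\hat\pi_\beta)+\tfrac\beta2\big(10\kappa B-K(\hat\pi_\beta)\big).$$

Let $h''$ be a final history of the reference. It is independent of $O$ given $\Phi$. By the definition of $X$ and Lemma 12,

$$\mathbb E\sum_{b\in O\setminus X}\Delta(b\mid h'')\le6e^2\kappa^2V(\pi_0).$$

The second inequality of Lemma 7 and adaptive submodularity now yield

$$V^*(B)\le2\kappa V(\hat\pi_\beta)+(1+6e^2)\kappa^2V(\pi_0)+\tfrac\beta2\big(10\kappa B-K(\hat\pi_\beta)\big).$$

Choose $\beta$ by (15) with $B'=10\kappa B$, so that the last term vanishes. Run $\hat\pi_\beta$ with probability $1/(10\kappa)$, and the reference otherwise. This mixture has divergence at most $B$ and value at least $V(\hat\pi_\beta)/(10\kappa)+0.9\,V(\pi_0)$. Since $1+6e^2<0.9\cdot51$, its value is at least $V^*(B)/(51\kappa^2)$. □

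### A.5 Proof of Theorem 4

We use the following result of Bauschke et al. (2001, Section 4). If a homogeneous polynomial $g$ is hyperbolic in direction $d$, then $g/D_dg$ is concave on its open hyperbolicity cone.

The polynomial $g_{\mu_S}$ is a multiple of a derivative of $g_\mu$, so it is stable. It is therefore hyperbolic in every positive direction, with a cone that contains the positive orthant. Let $d$ tend to the unit vector of an action $a$ with $m_{\mu_S}(a)>0$. It follows that

$$R_{S,a}(z)=g_{\mu_S}(z)/g_{\mu_{S+a}}(z)$$

is concave on the positive orthant. Being positive and concave there, it is non-decreasing in each coordinate.

Let $q_0=m_{\mu_S}/(n-|S|)$. At the all-ones vector, $R_{S,a}$ equals one and has gradient $m_{\mu_S}-m_{\mu_{S+a}}$. The average of this gradient over $a\sim q_0$ is $q_0$. So the tangent bound gives

$$\mathbb E_{a\sim q_0}[R_{S,a}(z)]\le\langle q_0,z\rangle. \tag{16}$$

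Let $\pi'$ be either $\pi_\beta$ or $\hat\pi_\beta$, with trajectory $(a_t,h_t)$. Put $\ell_t=\log R_{S_t,a_{t+1}}(e^{w_t})$. By telescoping and $w_n\le w_t$,

$$\Psi_\emptyset(w_n)=\sum_t\log R_{S_t,a_{t+1}}(e^{w_n})\le\sum_t\ell_t.$$

Apply Lemma 7, and then (4) to the law of $O$ given $\Phi$. This gives

$$V(\pi)-\beta K(\pi)\le V(\pi')+\beta\,\mathbb E\sum_t\ell_t.$$

For $\pi'=\pi_\beta$, inequalities (1) and (16) give

$$\mathbb E[\ell_t\mid h_t]\le\mathrm{KL}(\pi_\beta(\cdot\mid h_t)\|q_0)+\log\langle q_0,e^{w_t}\rangle=\mathbb E[w_t(a_{t+1})\mid h_t].$$

Thus $\beta\,\mathbb E\sum_t\ell_t\le V(\pi_\beta)$. For $\pi'=\hat\pi_\beta$, identity (9) gives $\beta\,\mathbb E\sum_t\ell_t=V(\hat\pi_\beta)-\beta K(\hat\pi_\beta)$. This proves both inequalities.

The ratio $1/2$ follows from (15) with $B'=B$. For the ratio $1/3$, assume $V^*(B)>0$ and take $\beta=V^*(B)/(3B)$. Then $V(\pi_\beta)\ge V^*(B)/3$, which suffices if $K(\pi_\beta)\le B$. Otherwise run $\pi_\beta$ with probability $B/K(\pi_\beta)$. Since $\log\langle q_0,e^{w_t}\rangle\ge0$, the equality in the last display shows that $V(\pi_\beta)\ge\beta K(\pi_\beta)$. So the mixture has value at least $\beta B=V^*(B)/3$. □

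### A.6 Proof of Theorem 5

*The instance.* There are three classes of $n$ actions each. Actions in classes 1 and 2 have reward one, and those in class 3 have reward zero. For a vector $\alpha$ of class counts, define its *load* as $M\alpha_1+\alpha_2$, and let

$$c(\alpha)=e^{-nU(\alpha/n)},\qquad U(x)=\tfrac12(x_1^2+x_2^2)+M^6(Mx_1+x_2-1)_+^3.$$

Put $p=M^{-3}$. Take the law of $n$ independent class labels with probabilities $(p,p,1-2p)$, and reweight it by $c(\alpha)/Z$, where $Z$ normalizes. The reference follows this sequence of classes and plays a uniformly random unused action from each. It is exchangeable. Also $e^{-n}\le(1-2p)^n\le Z\le1$.

*The dispersion is one.* We use three facts from Brändén & Huh (2020, Theorem 2.25, Section 3.1, and Theorem 2.30):

- A form of degree $n$ with all coefficients positive is Lorentzian if each of its partial derivatives of order $n-2$ has a Hessian with at most one positive eigenvalue.
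- Polarization preserves Lorentzian polynomials.
- Lorentzian polynomials are log-concave on the positive orthant.

Up to a constant and a scaling of variables, $g_\mu$ is the polarization of $f(z)=\sum_{|\alpha|=n}c(\alpha)z^\alpha/\alpha!$. For $|\alpha|=n-2$, the Hessian of $\partial^\alpha f$ is $[c(\alpha+e_i+e_j)]_{i,j}$. It is congruent to the matrix

$$Q_{ij}=\frac{c(\alpha+e_i+e_j)\,c(\alpha)}{c(\alpha+e_i)\,c(\alpha+e_j)}=1-\frac{\partial_i\partial_jU(\alpha/n)}n+o(1/n).$$

The error is uniform in $\alpha$, because $U$ is $C^2$ and does not depend on $n$. If $v_1+v_2+v_3=0$, then $v^\top\nabla^2U\,v\ge v_1^2+v_2^2\ge\|v\|^2/3$. So for large $n$, the matrix $Q$ is negative definite on this plane and has at most one positive eigenvalue. Hence $\kappa=1$.

*A good policy.* Play $n/2$ random actions of class 2, and then $n/2$ random actions of class 3. The value is $n/2$, and the divergence is

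$$\log Z+\frac n8+\frac n2\log\frac1{p(1-2p)}\le2n\log M=B.$$

*Classes 1 and 2 are comparably likely.* Let $n\ge2M^2$, and suppose that the current counts $\alpha$ have load at most $n-n/M$. Let $\xi$ count the labels that come after the next step. Let $\mathbb E'$ be the expectation under the reference given that the next label is 2. Then

$$\frac{\pi_0(\text{class }1\mid h)}{\pi_0(\text{class }2\mid h)}=\mathbb E'\left[\frac{c(\alpha+e_1+\xi)}{c(\alpha+e_2+\xi)}\right].$$

Changing a label to 3 never decreases $c$. So each later label equals 1 with probability at most $p/(1-2p)\le2p$, and likewise for 2. The expected load of $\xi$ is thus at most $4n/M^2$. By Markov's inequality, this load is at most $n/(2M)$ with probability at least $1/2$.

On that event $\alpha+e_1+\xi$ has load at most $n$, so the cubic term vanishes and

$$c(\alpha+e_1+\xi)\ge e^{-1}c(\alpha+\xi)\ge e^{-1}c(\alpha+e_2+\xi).$$

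The ratio is therefore at least $1/(2e)>1/6$. A myopic policy has the same ratio, because all unused actions in these two classes have gain one.

*The value of a myopic policy.* Let $\tau$ be the first time that the load exceeds $n-n/M$, or $n$ if it never does. The load at time $\tau$ is at most $n$, so at most $n/M$ actions of class 1 have been played. The expected number from class 2 is then at most $6n/M$.

After $\tau$, each rewarded action increases the load by at least one. If the final load exceeds $n$ by $nW$, with $W=0$ when it does not exceed $n$, the reward after $\tau$ is at most $n/M+nW$.

Under the reference, $\mathbb E[e^{nM^6W^3}]\le1/Z\le e^n$. By (1), a policy with $K(\pi)\le MB$ satisfies

$$M^6\,\mathbb E[W^3]\le1+2M\log M\le M^3.$$

So $\mathbb E[W]\le1/M$, and $V(\pi)\le7n/M+2n/M=9n/M$. □

### A.7 Proof of Theorem 6

Take a CNF formula with $m$ variables, and a constant integer $M$ chosen below. The realization assigns to each clause an independent uniform share in $\mathbb Z_M$. Let $J$ be the sum of the shares. Each literal is an action with zero reward that reveals the shares of the clauses containing it. In both constructions, the reference includes one independent, uniformly random literal of each variable.

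A policy of finite divergence never plays both literals of a variable. If the formula is satisfiable, a satisfying assignment reveals $J$. Otherwise some share always remains unseen, so $J$ is uniform given the observations of the literals played.

*Part 1.* Add $M$ disjoint bundles of $\kappa$ actions, indexed by $\mathbb Z_M$. Each of these actions reveals $J$. The reference includes one uniformly random bundle, so $n=m+\kappa$, and it plays its set in random order. Every tilt of $\mu$ is a product of independent parts, each of which selects at most $\kappa$ actions. By Cauchy–Schwarz, the dispersion is at most $\kappa$.

The reward is the number of actions played from bundle $J$, plus the number of other bundles touched. An action in an untouched bundle has gain one. Once its bundle is touched, $J$ is known, and the gain stays at zero or one until the action is played. So the reward is adaptive submodular.

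If the formula is satisfiable, play a satisfying assignment in random order, and then bundle $J$ in random order. This policy has value $\kappa$. Its divergence is $\log\big(2^mM\binom n\kappa\big)\le3n$ for large $m$. If the formula is unsatisfiable, every policy of finite divergence commits to one bundle while $J$ is still uniform. Its value is at most $1+\kappa/M$.

Take $M\ge2/\delta$. A policy with the stated ratio has value at least $1+\delta\kappa$ in the first case, and at most $1+\delta\kappa/2$ in the second. The reference, the gains, and posterior samples are all computable in polynomial time. So repeated simulation of the policy decides satisfiability with bounded error.

*Part 2.* Replace the bundles with actions $c_{i,j}$ and $d_{i,j}$, for $i\le M$ and $j\in\mathbb Z_M$. The reference draws independent uniform $j_1,\dots,j_M$. It plays its literals in the order of the variables, then all $c_{i,j_i}$, and then all $d_{i,j_i}$, each in the order of $i$. The law of its set has dispersion at most $2$, by the argument above.

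The actions $c_{i,j}$ reveal nothing, and the actions $d_{i,j}$ reveal $J$. The reward is the number of actions $d_{i,J}$ played, plus one if any $d_{i,j}$ with $j\ne J$ is played. Every $d_{i,j}$ has gain one until the first of them is played. From then on, the reward is a known monotone submodular function with gains at most one. So it is adaptive submodular.

If the formula is satisfiable, value $M$ is attainable with divergence $\log(2^mM^M)\le3n$ for large $m$. Otherwise all $j_i$ are fixed while $J$ is uniform, and the value is at most $2$. Any ratio above $2/M$ would therefore decide satisfiability, and $M$ is an arbitrary constant. □
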